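# GAMMA MINIMAX NONPARAMETRIC ESTIMATION UNDER SECOND ORDER PRIOR INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z$ be a measurable function with values in a separable Hilbert space. The mean $p$ of $z(Y)$ is to be estimated under squared norm loss from a sample of size $n$. We find the gamma minimax risk and an affine gamma minimax estimator for every convex class of priors specified through the prior mean measure, the prior mean and total variance of $p$, and the expected sampling variance. The function $z$ may be unbounded and the variances infinite. We also prove a converse for $n\ge2$ and continuous $\varphi$. The classes obtained by fixing a finitely supported mean measure and the prior expectation of $\varphi(p)$ all have affine gamma minimax estimators if and only if, on the convex hull of the range of $z$, $\varphi$ is an affine function plus a multiple of the squared norm.

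2020 *Mathematics Subject Classification*: 62C20, 62G05.

*Key words and phrases*: gamma minimax estimation, affine estimator, generalized moment condition, Dirichlet process.

## 1. Introduction

Let $Y^n=(Y_1,\dots,Y_n)$ be a sample from an unknown probability measure $P$ on a measurable space $(\mathcal Y,\mathcal B)$. Let $z$ be a measurable map from $\mathcal Y$ into a separable real Hilbert space $H$, and put
$$Z_j=z(Y_j),\qquad X^n=\sum_{j=1}^nZ_j,\qquad \bar Z=X^n/n.$$
We estimate $p=\int z\,dP$ under the loss $\|d-p\|^2$. The weighted loss $(d-p)^TC(d-p)$ in $\mathbb R^k$ is covered by passing from $z$ to $C^{1/2}z$.

The probability measures on $\mathcal Y$ carry the $\sigma$-field generated by the maps $P\mapsto P(E)$, $E\in\mathcal B$. Let $\Pi$ be the set of priors under which $p$ exists, that is, $\int\|z\|\,dP<\infty$ almost surely. Let $\mathcal D$ be the set of all estimators, and write
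$$r(d,\pi)=E_\pi E_P\|d(Y^n)-p\|^2,\qquad r^*(\pi)=\inf_{d\in\mathcal D}r(d,\pi).$$
For $\Gamma\subset\Pi$, an estimator is *$\Gamma$-minimax* if it minimizes $\sup_{\pi\in\Gamma}r(d,\pi)$ over $\mathcal D$.

The total variance of $z$ under $P$ is
$$V(P)=\inf_{\beta\in H}\int\|z-\beta\|^2dP=\frac12\iint\|z(y)-z(y')\|^2P(dy)P(dy')\in[0,\infty].$$
It is concave in $P$. With a prior $\pi$ we associate its mean measure and two variances,
$$Q_\pi(E)=E_\pi P(E),\qquad B(\pi)=\inf_{\beta\in H}E_\pi\|p-\beta\|^2,\qquad W(\pi)=E_\pi V(P).$$
We put $m(\pi)=E_\pi p$ if $B(\pi)<\infty$, and $m(\pi)=0$ otherwise. If $B(\pi)<\infty$, then
$$\int\|z-m(\pi)\|^2dQ_\pi=B(\pi)+W(\pi).\tag{1}$$
The classes studied below are the nonempty convex sets of the form
$$\Gamma=\{\pi\in\Pi:\chi(\pi)\in\mathcal G\},\qquad \chi(\pi)=(Q_\pi,m(\pi),B(\pi),W(\pi)),\tag{2}$$
where $\mathcal G$ is a given set. For instance, every consistent convex restriction on the pair $(Q_\pi,E_\pi\|p\|^2)$ defines such a class.

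Wilczyński (2003) solved the problem for bounded $C^{1/2}z$ with values in $\mathbb R^k$, under a convex restriction on the two integrals $\int z\,dQ_\pi$ and $\int z^TCz\,dQ_\pi$. His estimator always gives $\bar Z$ the weight $n/(n+\sqrt n)$. His restrictions cannot express how firmly a prior guess of $p$ is held, since all Dirichlet processes with the same mean measure satisfy them equally.

Theorem 1 solves the problem for all the classes (2), with no boundedness or moment assumption beyond the existence of $p$. The weight of $\bar Z$ is now determined by $\Gamma$. Theorem 2 shows that this extension is complete in the following sense. For $n\ge2$, the only continuous generalized moments $E_\pi\varphi(p)$ that can be added to the mean measure without ever losing an affine solution are, up to affine terms, the multiples of $E_\pi\|p\|^2$. This remains true when the affine estimator may have an operator coefficient.

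The minimax problem for a bounded mean goes back to Hodges and Lehmann (1950). Bühlmann (1976) studied minimaxity among linear rules, while Dykstra (1990) and Wilczyński (1992) treated bounded vectors and all estimators. For exponential families with quadratic variance function, convex restrictions on two prior moments were considered by Eichenauer-Herrmann (1991), and Theorem 1 is a nonparametric counterpart of that work. Qiu and Luedtke (2023) gave algorithms for nonparametric $\Gamma$-minimax problems with generalized moment conditions, together with an affine solution for a mean with prescribed prior expectation.

Several ingredients of the proofs are known. The best affine rule for a single prior is the credibility formula of Bühlmann (1967); see also Goldstein (1975). It is exactly Bayes for a Dirichlet process (Ferguson (1973), Zehnwirth (1977)). The idea of replacing a prior by a Dirichlet process with the same mean measure is taken from Wilczyński (2003). When both variances are finite we only have to adjust the total mass of that process, whereas infinite variances need other constructions. Lemma 1 is a fixed sample size relative of the characterizations of Dirichlet priors by linear prediction; see Diaconis and Ylvisaker (1979) and, for matrix coefficients, Sariev and Savov (2024). We know of no earlier result of the type of Theorem 2.

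## 2. Gamma minimax estimate

With the conventions $1/0=\infty$ and $1/\infty=0$, define
$$\rho(\pi)=\Big(\frac1{B(\pi)}+\frac n{W(\pi)}\Big)^{-1},\qquad \rho_\Gamma=\sup_{\pi\in\Gamma}\rho(\pi).$$
If $0<\rho(\pi)<\infty$, let
$$\alpha(\pi)=\frac{nB(\pi)}{nB(\pi)+W(\pi)},$$
which is read as $1$ when $B(\pi)=\infty$ and as $0$ when $W(\pi)=\infty$. Finally, let
$$\mathcal D_0=\{\alpha\bar Z+\beta:\ \alpha\in[0,1],\ \beta\in H\}.$$

**Theorem 1.** *Let $\Gamma$ be a nonempty convex class of the form* (2). *Then*
$$\inf_{d\in\mathcal D}\sup_{\pi\in\Gamma}r(d,\pi)=\sup_{\pi\in\Gamma}r^*(\pi)=\rho_\Gamma,\tag{3}$$
*and $\mathcal D_0$ contains a $\Gamma$-minimax estimator.*

*Suppose that $0<\rho_\Gamma<\infty$, and let $\pi_j\in\Gamma$ satisfy $0<\rho(\pi_j)\to\rho_\Gamma$. Then $\alpha(\pi_j)$ has a limit $\alpha_\Gamma$. If $\alpha_\Gamma<1$, then $m(\pi_j)$ has a limit $p_\Gamma$ in norm. These limits do not depend on the sequence, and*
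$$d_\Gamma(Y^n)=\alpha_\Gamma\bar Z+(1-\alpha_\Gamma)p_\Gamma\tag{4}$$
*is $\Gamma$-minimax, the last term being omitted when $\alpha_\Gamma=1$.*

*Proof.* We first find a rule in $\mathcal D_0$ whose Bayes risk is at most $\rho_\Gamma$ throughout $\Gamma$, and then identify its coefficients. The last step constructs priors in $\Gamma$ against which no estimator does better.

*Step 1: the upper bound.* With $0\cdot\infty=0$, the Bayes risk of $\alpha\bar Z+\beta$ is
$$f_\pi(\alpha,\beta)=\alpha^2W(\pi)/n+E_\pi\|(1-\alpha)p-\beta\|^2.$$
If $B(\pi)<\infty$, this equals
$$\alpha^2W(\pi)/n+(1-\alpha)^2B(\pi)+\|\beta-(1-\alpha)m(\pi)\|^2.\tag{5}$$
If $B(\pi)=\infty$, it is infinite for $\alpha<1$ and equals $W(\pi)/n+\|\beta\|^2$ for $\alpha=1$. In every case
$$r^*(\pi)\le\min_{[0,1]\times H}f_\pi=\rho(\pi).\tag{6}$$

There is nothing to prove in this step if $\rho_\Gamma=\infty$, so let $\rho_\Gamma<\infty$. Each $f_\pi$ is convex and, by Fatou's lemma, lower semicontinuous. Its sublevel sets are bounded by the formulas above. Hence the sets
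$$F(\pi,\varepsilon)=\{\theta\in[0,1]\times H:f_\pi(\theta)\le\rho_\Gamma+\varepsilon\},\qquad \pi\in\Gamma,\ \varepsilon>0,$$
are weakly compact. We show that any finitely many of them intersect.

Suppose that $\bigcap_{i=1}^N F(\pi_i,\varepsilon)=\emptyset$ for some $\pi_1,\dots,\pi_N\in\Gamma$. Put $\bar\pi=N^{-1}\sum_i\pi_i\in\Gamma$ and $T=\{f_{\bar\pi}<\infty\}$. The set $T$ is convex, and it is nonempty by (6). The set
$$\{u\in\mathbb R^N:\text{ there is }\theta\in T\text{ with }u_i>f_{\pi_i}(\theta)\text{ for all }i\}$$
is open, convex and stable under increase of coordinates. It does not contain $(\rho_\Gamma+\varepsilon,\dots,\rho_\Gamma+\varepsilon)$. Separation gives a probability vector $(w_i)$ with $\sum_iw_if_{\pi_i}\ge\rho_\Gamma+\varepsilon$ on $T$.

For $0<\delta<1$, the prior $\pi'=(1-\delta)\sum_iw_i\pi_i+\delta\bar\pi$ belongs to $\Gamma$. We have $f_{\pi'}\ge(1-\delta)(\rho_\Gamma+\varepsilon)$ on $T$ and $f_{\pi'}=\infty$ off $T$. For small $\delta$ this gives $\rho(\pi')>\rho_\Gamma$, a contradiction.

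By compactness, all the sets $F(\pi,\varepsilon)$ have a common point $(\alpha^*,\beta^*)$. Thus
$$\sup_{\pi\in\Gamma}r(\alpha^*\bar Z+\beta^*,\pi)\le\rho_\Gamma.\tag{7}$$

*Step 2: the coefficients.* Let $0<\rho_\Gamma<\infty$ and let $(\pi_j)$ be as in the theorem. We claim that
$$\rho(\pi_j)(\alpha^*-\alpha(\pi_j))^2+\|\beta^*-(1-\alpha^*)m(\pi_j)\|^2\le\rho_\Gamma-\rho(\pi_j).\tag{8}$$
If $B=B(\pi_j)$ and $W=W(\pi_j)$ are finite, this follows from (5), (7), the inequality $B\ge\rho(\pi_j)$ and the identity
$$\alpha^2W/n+(1-\alpha)^2B=\rho(\pi_j)+(B+W/n)(\alpha-\alpha(\pi_j))^2.$$
If $W=\infty$, then (7) forces $\alpha^*=0=\alpha(\pi_j)$. If $B=\infty$, it forces $\alpha^*=1=\alpha(\pi_j)$. In both cases (8) is just the inequality $f_{\pi_j}(\alpha^*,\beta^*)\le\rho_\Gamma$.

By (8), $\alpha(\pi_j)\to\alpha^*$ and $(1-\alpha^*)m(\pi_j)\to\beta^*$. So the stated limits exist and do not depend on the sequence, and $\alpha^*\bar Z+\beta^*$ is the rule (4).

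*Step 3: the lower bound.* We prove that, for every $\pi\in\Pi$,
$$\sup\{r^*(\pi'):\pi'\in\Pi,\ \chi(\pi')=\chi(\pi)\}\ge\rho(\pi).\tag{9}$$
By (2) this gives $\sup_\Gamma r^*\ge\rho_\Gamma$. Together with (7) and the trivial inequality $\sup\inf\le\inf\sup$, it proves the theorem.

Let $\mathrm{DP}(A,R)$ denote the Dirichlet process with total mass $A>0$ and mean measure $R$. We use the following facts, valid on any measurable space (Ferguson (1973), Sethuraman (1994)). The process is the law of $\sum_iw_i\delta_{\xi_i}$, where the $\xi_i$ are i.i.d. with law $R$. The weights are independent of the $\xi_i$, their law depends only on $A$, and $E\sum_i w_i^2=1/(A+1)$. The posterior is a Dirichlet process with mean measure $(AR+\sum_j\delta_{Y_j})/(A+n)$.

In particular, $\mathrm{DP}(A,R)$ depends measurably on $R$. If $V(R)<\infty$, its Bayes estimator $(X^n+A\int z\,dR)/(n+A)$ lies in $\mathcal D_0$, and this prior has
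$$B=\frac{V(R)}{A+1},\qquad W=\frac{AV(R)}{A+1},\qquad r^*=\rho=\frac{AV(R)}{(A+1)(A+n)}.\tag{10}$$

Write $\chi(\pi)=(Q,m,B,W)$ and $E_M=\{y:\|z(y)\|\le M\}$. We may assume $B,W>0$, since otherwise $\rho(\pi)=0$.

*Case 1: $B<\infty$ and $W<\infty$.* Here $m=\int z\,dQ$ and $V(Q)=B+W$ by (1). By (10), the prior $\pi'=\mathrm{DP}(W/B,Q)$ satisfies $\chi(\pi')=\chi(\pi)$ and $r^*(\pi')=\rho(\pi)$.

*Case 2: $B=\infty$.* Jensen's inequality gives $\int\|z\|^2dQ=\infty$, so $V(Q)=\infty$. For large $M$ we have $q=Q(E_M)\in(0,1)$, and
$$v_M:=q\,V(Q(\cdot\mid E_M))\ge\frac12\iint_{E_M\times E_M}\|z(y)-z(y')\|^2Q(dy)Q(dy')\to\infty.$$
Define a prior $\pi_{M,A}$ as follows. With probability $q$, draw $P$ from $\mathrm{DP}(A,Q(\cdot\mid E_M))$. Otherwise put $P=\delta_\xi$, where $\xi$ has law $Q(\cdot\mid E_M^c)$. This prior has mean measure $Q$, and
$$B(\pi_{M,A})=\infty,\qquad W(\pi_{M,A})=\frac{Av_M}{A+1},\qquad r^*(\pi_{M,A})\ge\frac{Av_M}{(A+1)(A+n)}.$$

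If $W<\infty$, take $A=W/(v_M-W)$. Then $\chi(\pi_{M,A})=\chi(\pi)$, and the lower bound is $W/(A+n)$, which tends to $W/n=\rho(\pi)$ as $M\to\infty$.

If $W=\infty$, take $\pi'=\frac12(\pi+\pi_{M,1})$. Then $\chi(\pi')=\chi(\pi)$ and $r^*(\pi')\ge v_M/(4n+4)\to\infty$.

*Case 3: $B<\infty$ and $W=\infty$.* Fix $N\ge2$, and let $R$ be the average of $N$ independent random measures with law $\pi$. Its mean measure is $Q$. The vector $\int z\,dR$ has mean $m$ and total variance $B/N$, and $EV(R)\ge W=\infty$ by concavity.

Put $w=R(E_M)$ and $R_M=R(\cdot\mid E_M)$. When $w=0$, let $R_M$ be a fixed point mass in $E_M$. The numbers
$$v_M:=E[w^2V(R_M)]=\frac12E\iint_{E_M\times E_M}\|z(y)-z(y')\|^2R(dy)R(dy')$$
are finite and increase to infinity by monotone convergence. For large $M$, define $A>0$ by
$$v_M/(A+1)=B(1-1/N).$$
Then $A\to\infty$ as $M\to\infty$.

Given $R$, draw $D$ from $\mathrm{DP}(A,R_M)$, and let $\pi'$ be the law of
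$$P'=wD+R(\cdot\cap E_M^c).$$
We have $E(P'\mid R)=R$, and the mean of $z$ under $P'$ is
$$p'=\int z\,dR+w\Big(\int z\,dD-\int z\,dR_M\Big).$$
Therefore $Q_{\pi'}=Q$, $m(\pi')=m$ and $B(\pi')=B/N+v_M/(A+1)=B$. Applying (1) to both priors gives $W(\pi')=\infty$. Thus $\chi(\pi')=\chi(\pi)$.

A sample from $P'$ can be generated from a sample $U^n$ from $D$: keep each $U_j$ with probability $w$, and otherwise replace it by a draw from $R(\cdot\mid E_M^c)$. Given $R$, the extra randomness used here is independent of $(D,U^n)$. Hence no estimator based on that sample has smaller risk than $E(p'\mid R,U^n)$. Using (10) conditionally on $R$, we obtain
$$r^*(\pi')\ge\frac{Av_M}{(A+1)(A+n)}=B\Big(1-\frac1N\Big)\frac A{A+n}.$$
Let $M\to\infty$ and then $N\to\infty$. The right side tends to $B=\rho(\pi)$, which proves (9). ∎

The Cauchy–Schwarz inequality gives $(B+W)(1/B+n/W)\ge(1+\sqrt n)^2$. So, whenever $V(Q_\pi)<\infty$,
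$$\rho(\pi)\le V(Q_\pi)/(\sqrt n+1)^2,\tag{11}$$
with equality for $\pi=\mathrm{DP}(\sqrt n,Q)$. Applying Theorem 1 with $\pi_j=\mathrm{DP}(\sqrt n,Q_j)$ gives the following.

**Corollary.** *Let $\mathcal Q$ be a convex set of probability measures with $0<V^*:=\sup_{\mathcal Q}V<\infty$, and let $\Gamma=\{\pi\in\Pi:Q_\pi\in\mathcal Q\}$. If $Q_j\in\mathcal Q$ and $V(Q_j)\to V^*$, then $\int z\,dQ_j$ converges to a vector $p_\Gamma$. The estimator $(X^n+\sqrt n\,p_\Gamma)/(n+\sqrt n)$ is $\Gamma$-minimax, and the $\Gamma$-minimax risk is $V^*/(\sqrt n+1)^2$.*

Apart from the trivial case $V^*=0$, Theorems 1 and 2 of Wilczyński (2003) are this corollary applied to a bounded function $C^{1/2}z$, with $\mathcal Q$ defined by a convex restriction on $(\int z\,dQ,\int z^TCz\,dQ)$.

## 3. Limits of generalization

We now ask which other moments of $p$ could be allowed in (2). Call an estimator *additive* if it has the form $\sum_{j=1}^n\psi(Y_j)$ for a measurable $\psi:\mathcal Y\to H$. This includes every affine estimator $LX^n+\beta$, where $L$ is a bounded linear operator.

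**Theorem 2.** *Let $n\ge2$ and let $\varphi:H\to\mathbb R$ be continuous. Consider all nonempty classes*
$$\Gamma(Q,t)=\{\pi\in\Pi:Q_\pi=Q,\ E_\pi\varphi(p)=t\},$$
*where $Q$ is a finite convex combination of point masses and $t\in\mathbb R$. The following are equivalent.*

(a) *Each of these classes has an additive $\Gamma$-minimax estimator.*

(b) *Each of these classes has a $\Gamma$-minimax estimator in $\mathcal D_0$.*

(c) *For some $\gamma\in\mathbb R$, the function $\varphi-\gamma\|\cdot\|^2$ is affine on the convex hull of $z(\mathcal Y)$.*

For example, let $n\ge2$ and let $z(\mathcal Y)$ affinely span $H=\mathbb R^k$. If a symmetric matrix $D$ is not a multiple of the identity, then some class with prescribed $Q_\pi$ and $E_\pi p^TDp$ has no affine $\Gamma$-minimax estimator. The same holds for the moment $E_\pi p^3$ when $k=1$. The theorem does not assert that every such class fails. The case $n=1$ must be excluded because every estimator is then additive.

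We prepare the proof by studying a simplex. Fix $y_0,\dots,y_l$, $l\ge1$, such that the points $z_i=z(y_i)$ are affinely independent, and let $\Delta$ be their convex hull. Conditions (a)–(c) are invariant under a common translation of $z$ and of the argument of $\varphi$. We may therefore place the circumcentre of $\Delta$ at the origin, so that all the $z_i$ have the same norm $\kappa$.

Identify the span of $\Delta$ with $\mathbb R^l$. Orthogonal projection onto it preserves additivity and does not increase the loss, so estimators may be taken to have values in $\mathbb R^l$.

For $x\in\Delta$, let $P_x$ be the convex combination of the $\delta_{y_i}$ under which $z$ has mean $x$. Then $V(P_x)=\kappa^2-\|x\|^2$. If $Q_\pi=P_m$, every measurable set containing none of the $y_i$ is almost surely $P$-null. Splitting a set $E\in\mathcal B$ along the sets $\{z=z_i\}$ gives $P(E)=P_p(E)$ almost surely. Thus all Bayes risks depend only on the law of $p$.

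We accordingly identify these priors with the elements of the weakly compact convex set $\mathcal M$ of probability measures on $\Delta$. Both $r^*$ and $\rho$ are concave on $\mathcal M$, being infima of affine functions. Both are also continuous. For $\rho$ this follows from its formula. For $r^*$ it holds because the infimum may be restricted to the compact set of maps $\{y_0,\dots,y_l\}^n\to\Delta$, where $r$ is jointly continuous.

Call $\pi\in\mathcal M$ *exact* if $r^*(\pi)=\rho(\pi)$. Call it *regular* if $m(\pi)\in\operatorname{int}\Delta$ and both $\operatorname{Cov}_\pi(p)$ and $E_\pi\operatorname{Cov}_P(Z_1)$ are positive definite. The regular priors form an open subset of $\mathcal M$.

**Lemma 1.** *Let $n\ge2$, and let $\pi\in\mathcal M$ have mean $m\in\operatorname{int}\Delta$.*

(i) *If $\pi$ is regular and has an additive Bayes estimator, then that estimator agrees on $\{y_0,\dots,y_l\}^n$ with a member of $\mathcal D_0$.*

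(ii) *If $\pi$ is exact and $\rho(\pi)>0$, then $\pi$ is regular. With $A=W(\pi)/B(\pi)$, the central moments of $p$ of orders two and three equal those of $z$ under $P_m$ multiplied by $1/(A+1)$ and $2/((A+1)(A+2))$, respectively.*

*Proof.* Expectations refer to the joint law of $(p,Y^n)$, under which each $Y_j$ has law $P_m$. The two matrices in the definition of regularity add up to the positive definite matrix $\operatorname{Cov}(Z_1)$. By simultaneous diagonalization there are affine functions $e_1,\dots,e_l$ vanishing at $m$ such that
$$Ee_a(Z_1)e_b(Z_1)=\delta_{ab},\qquad Ee_a(p)e_b(p)=\lambda_a\delta_{ab},\qquad 0\le\lambda_a\le1.$$
Regularity means that every $\lambda_a$ lies in $(0,1)$. The functions $1,e_1,\dots,e_l$ form an orthonormal basis of the functions on the vertices of $\Delta$. It follows that
$$E[e_a(Z_2)\mid Z_1]=\lambda_ae_a(Z_1).\tag{12}$$

In both parts of the lemma the posterior mean is additive. So $E[e_a(p)\mid Y^n]$ is a linear combination of $1$ and the sums $S_b=\sum_je_b(Z_j)$. These variables are orthogonal, with $ES_b^2=n(1+(n-1)\lambda_b)$ and $Ee_a(p)S_b=n\lambda_a\delta_{ab}$. Hence
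$$E[e_a(p)\mid Y^n]=\frac{\lambda_aS_a}{1+(n-1)\lambda_a}.\tag{13}$$
For $j\ge3$ we have $E[e_a(Z_j)\mid Z_1,Z_2]=E[e_a(p)\mid Z_1,Z_2]$. Conditioning (13) on $Z_1,Z_2$ therefore gives
$$E[e_a(p)\mid Z_1,Z_2]=\frac{\lambda_a}{1+\lambda_a}\,(e_a(Z_1)+e_a(Z_2)).$$
Multiply by $e_b(Z_1)e_c(Z_2)$, take expectations and use (12). With $t_{abc}=E(e_ae_be_c)(Z_1)$, the result is
$$E(e_ae_be_c)(p)=\frac{\lambda_a(\lambda_b+\lambda_c)}{1+\lambda_a}\,t_{abc}.\tag{14}$$

In (ii) the posterior mean is $(X^n+Am)/(n+A)$. Comparison with (13) gives $\lambda_a=1/(A+1)$ for all $a$, and (14) yields the third moments.

To prove (i), interchange $a$ and $b$ in (14) and subtract. This gives, for all triples of indices,
$$t_{abc}(\lambda_a-\lambda_b)(\lambda_c-\lambda_a\lambda_b)=0.\tag{15}$$
Suppose $t_{abc}\ne0$, and order the indices so that $\lambda_a\le\lambda_b\le\lambda_c$. Since $\lambda_c>\lambda_a\lambda_b$, we get $\lambda_a=\lambda_b$. Then $\lambda_b>\lambda_a\lambda_c$, and (15) with $b$ and $c$ interchanged gives $\lambda_a=\lambda_c$. So $t_{abc}=0$ unless the three eigenvalues coincide.

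Now assume that $\lambda_a\ne\lambda_b$ for some $a,b$. On the vertices we then have $e_ae_b=\sum_ct_{abc}e_c=0$. But Parseval's identity gives
$$E(e_a^2e_b^2)(Z_1)=1+\sum_ct_{aac}t_{bbc}=1,$$
a contradiction. Thus all the $\lambda_a$ are equal, and by (13) the posterior mean almost surely equals a member of $\mathcal D_0$. Each constant sample $(y_i,\dots,y_i)$ has positive probability, and the values at these samples determine an additive estimator on $\{y_0,\dots,y_l\}^n$. This proves (i). ∎

**Lemma 2.** *Let $n\ge2$, and consider the exact priors $\pi\in\mathcal M$ with $m(\pi)\in\operatorname{int}\Delta$ and $\rho(\pi)>0$. None of them is concentrated on a hyperplane. All of them that are concentrated on a given sphere have the same mean.*

*Proof.* The first assertion follows from regularity. Suppose that $\|p-o\|=s$ almost surely. Then $s>0$ because $B(\pi)>0$.

Put $m=m(\pi)$ and $\Sigma=\operatorname{Cov}(Z_1)$. Since $\|Z_1\|=\kappa$, we have $E[(Z_1-m)\|Z_1-m\|^2]=-2\Sigma m$. By Lemma 1(ii),
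$$0=E[(p-m)\|p-o\|^2]=\frac{2}{A+1}\,\Sigma\Big(m-o-\frac{2m}{A+2}\Big).$$
Hence $o=Am/(A+2)$. Consequently,
$$s^2=B(\pi)+\|m-o\|^2=\frac{\kappa^2-\|m\|^2}{A+1}+\frac{4\|m\|^2}{(A+2)^2}=\frac{\kappa^2-\|o\|^2}{A+1}.$$
So the sphere determines $A$, and then it determines $m=(A+2)o/A$. ∎

*Proof of Theorem 2.* Under (c), every prior with a finitely supported mean measure satisfies $E_\pi\varphi(p)=\varphi(m(\pi))+\gamma B(\pi)$. The convex class $\Gamma(Q,t)$ then has the form (2), and Theorem 1 gives (b). Clearly (b) implies (a).

Assume (a). Steps 1–3 prove (c) on the simplex $\Delta$, where we may suppose that $\varphi$ is not affine. Step 4 passes to the whole convex hull.

*Step 1: exact least favourable priors.* The set
$$\mathcal N=\{(E_\pi p,E_\pi\varphi(p)):\pi\in\mathcal M\}\subset\mathbb R^{l+1}$$
is the convex hull of the graph of $\varphi$ over $\Delta$. It is compact and has nonempty interior. For $x=(m,t)\in\mathcal N$, put $\Gamma_x=\Gamma(P_m,t)$ and
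$$u(x)=\max_{\Gamma_x}r^*,\qquad v(x)=\max_{\Gamma_x}\rho,\qquad h(x)=\max_{\pi\in\Gamma_x}E_\pi\|p\|^2.$$
These functions are concave and, by compactness of $\mathcal M$, upper semicontinuous. They are therefore continuous on $\operatorname{int}\mathcal N$ and on every closed segment in $\mathcal N$. Also $u\le v$ by (6). We show that $u=v$.

The set $J=\{x\in\operatorname{int}\mathcal N:u(x)=v(x)\}$ is closed in $\operatorname{int}\mathcal N$. To see that it is nonempty, take $m\in\operatorname{int}\Delta$. The prior $\mathrm{DP}(\sqrt n,P_m)$ has support $\Delta$, so its point $x_0\in\mathcal N$ lies on no supporting hyperplane and is interior. By (10) and (11), $u(x_0)=v(x_0)>0$. Since $v$ is concave and nonnegative, it also follows that $v>0$ on $\operatorname{int}\mathcal N$.

Suppose that $J$ is not open. Then there are $x_j\in\operatorname{int}\mathcal N\setminus J$ with $x_j\to x\in J$. Choose $\pi_j\in\Gamma_{x_j}$ with $r^*(\pi_j)=u(x_j)$. Along a subsequence, $\pi_j\to\pi\in\Gamma_x$, and
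$$r^*(\pi)=u(x)=v(x)\ge\rho(\pi).$$
So $\pi$ is exact and $\rho(\pi)>0$. By Lemma 1(ii) it is regular, and hence some $\pi_j$ is regular.

For this $j$, let $d$ be an additive $\Gamma_{x_j}$-minimax estimator. The minimax theorem for continuous convex-concave functions on compact convex sets (Sion (1958)) applies to $r$, the $\Delta$-valued rules and $\Gamma_{x_j}$. It gives $\sup_{\Gamma_{x_j}}r(d,\cdot)=u(x_j)$. Thus $d$ is Bayes for $\pi_j$. By Lemma 1(i), $d$ agrees with a member of $\mathcal D_0$ on $\{y_0,\dots,y_l\}^n$. Then (6) yields
$$v(x_j)\le\sup_{\Gamma_{x_j}}r(d,\cdot)=u(x_j),$$
contrary to $x_j\notin J$.

By connectedness $J=\operatorname{int}\mathcal N$, and continuity along segments gives $u=v$ on $\mathcal N$. Taking a maximizer of $r^*$ in $\Gamma_x$, we conclude that
$$\text{each }\Gamma_x\text{ contains an exact prior that maximizes }\rho\text{ over }\Gamma_x.\tag{16}$$

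*Step 2: a contact set.* Put $B_0(m)=V(P_m)/(\sqrt n+1)$. For priors with a fixed mean $m\in\operatorname{int}\Delta$ we have $1/\rho=1/B+n/(V(P_m)-B)$. So $\rho$ is a strictly increasing function of $B$ on $[0,B_0(m)]$. Define the connected open set
$$\Omega=\{(m,s):m\in\operatorname{int}\Delta,\ 0<s-\|m\|^2<B_0(m)\}\subset\mathbb R^{l+1},$$
and write $\mu(\pi)=(E_\pi p,E_\pi\|p\|^2)$. Note that $\mu(\pi)\in\Omega$ implies $\rho(\pi)>0$.

The set $\mathcal N$ has at least $l+2$ extreme points, all on the graph of $\varphi$. One of them is therefore $x'=(p',\varphi(p'))$ with $p'$ not a vertex of $\Delta$. The class $\Gamma_{x'}$ consists of the point mass at $p'$, so
$$h(x')-\|p'\|^2=0<B_0(p').$$
By upper semicontinuity there is $\tilde x=(\tilde m,\tilde t)\in\operatorname{int}\mathcal N$ with $h(\tilde x)-\|\tilde m\|^2<B_0(\tilde m)$. The left side is positive because $v(\tilde x)>0$.

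Choose an affine function $\ell$ with $\ell\ge h$ on $\mathcal N$ and $\ell(\tilde x)=h(\tilde x)$. Then $\|p\|^2\le\ell(p,\varphi(p))$ on $\Delta$. Let
$$K=\{p\in\Delta:\|p\|^2=\ell(p,\varphi(p))\},$$
which is compact. For any $x\in\mathcal N$, every $\pi\in\Gamma_x$ satisfies $E_\pi\|p\|^2\le\ell(x)$, with equality exactly when $\pi(K)=1$. In particular, a prior attaining $h(\tilde x)$ has $\pi(K)=1$ and $\mu(\pi)\in\Omega$.

Now take any prior $\pi$ with these two properties, and let $\Gamma_x$ be the class containing it. Then $\pi$ maximizes $B$ over $\Gamma_x$, and this maximum is less than $B_0(m(\pi))$. By strict monotonicity, every maximizer of $\rho$ over $\Gamma_x$ has the same $B$ as $\pi$, and so is concentrated on $K$. From (16) we obtain the following:
$$\text{if }\pi(K)=1\text{ and }\mu(\pi)\in\Omega,\text{ then some exact }\pi'\text{ has }\pi'(K)=1\text{ and }\mu(\pi')=\mu(\pi).\tag{17}$$

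*Step 3: the contact set is the whole simplex.* The compact convex set $\mathcal C=\{\mu(\pi):\pi(K)=1\}$ meets $\Omega$. Suppose that it does not contain $\Omega$. By connectedness, $\Omega$ contains a boundary point $\mu(\pi)$ of $\mathcal C$, where $\pi(K)=1$. A supporting hyperplane at this point gives a nonconstant function
$$g(p)=g_2\|p\|^2+\langle g_1,p\rangle+g_0$$
with $g\ge0$ on $K$ and $E_\pi g=0$. Thus $g=0$ $\pi$-almost surely.

Since $B(\pi)>0$, there is a vector $\eta$ such that $\langle\eta,p\rangle$ has positive variance under $\pi$. For small $|\varepsilon|$, the measures
$$\pi_\varepsilon(dp)=(1+\varepsilon\langle\eta,p-m(\pi)\rangle)\,\pi(dp)$$
are priors on $K$ with $\mu(\pi_\varepsilon)\in\Omega$ and $E_{\pi_\varepsilon}g=0$. Their means are pairwise distinct.

The exact priors $\pi'_\varepsilon$ supplied by (17) have these same means. They are concentrated on $K$ and satisfy $E_{\pi'_\varepsilon}g=0$. So they are all concentrated on $\{g=0\}$, which is a hyperplane or a sphere. This contradicts Lemma 2.

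Hence $\mathcal C$ contains the closure of $\Omega$, and with it the point $(p,\|p\|^2)$ for every $p\in\Delta$. Only the point mass at $p$ has these moments, so $K=\Delta$. In other words, $\|p\|^2=\ell(p,\varphi(p))$ on $\Delta$. The coefficient of the last variable in $\ell$ is nonzero, since $\|p\|^2$ is not affine. Solving for $\varphi$ proves (c) on $\Delta$.

*Step 4: the convex hull.* If $z$ is constant, (c) is trivial. Otherwise let $F\subset z(\mathcal Y)$ be a finite set of affine dimension $l\ge1$. On each $l$-simplex $\Delta$ with vertices in $F$, the function $\varphi$ agrees with a polynomial $g_\Delta$ on the affine hull of $F$, equal to an affine function plus a multiple of $\|\cdot\|^2$. We show that all the $g_\Delta$ coincide.

Any two affine bases in $F$ are linked by exchanges of single points. It is therefore enough to consider $l+2$ points $z_0,\dots,z_{l+1}$ of affine dimension $l$. They satisfy a nontrivial relation $\sum_i a_iz_i=0$, $\sum_i a_i=0$, unique up to a factor. The $l$-simplices among them are the sets $\Delta_i$ obtained by omitting a point $z_i$ with $a_i\ne0$.

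Let $a_i>0>a_j$. Take the probability vector $w$ with $w_i=0$, $w_j=-\varepsilon a_j$ and all remaining entries equal. For small $\varepsilon>0$, the weights $w$ and $w+\varepsilon a$ represent the same point, and this point is interior to both $\Delta_i$ and $\Delta_j$. Hence $g_{\Delta_i}=g_{\Delta_j}$. Both signs occur among the $a_i$, so all these polynomials are equal.

By Carathéodory's theorem, the $l$-simplices cover $\operatorname{conv}F$. So $\varphi-\gamma_F\|\cdot\|^2$ is affine on $\operatorname{conv}F$ for a unique number $\gamma_F$. Uniqueness gives $\gamma_F=\gamma_{F\cup F'}=\gamma_{F'}$ for any two such sets $F,F'$. Every segment in $\operatorname{conv}z(\mathcal Y)$ lies in some $\operatorname{conv}F$, and (c) follows. ∎

## 4. Examples

The first example measures the gain from second order information. The second has an infinite-dimensional parameter.

**Example 1.** Let $\mathcal Y$ be the closed unit ball of $H\neq\{0\}$, let $z(y)=y$, and let
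$$\Gamma=\{\pi:E_\pi\|p\|^2\le\tau\},\qquad 0<\tau\le1/(\sqrt n+1).$$
Every prior in $\Gamma$ has $B\le\tau$ and $B+W\le1$. Under these restrictions $\rho$ is largest at $B=\tau$, $W=1-\tau$. These values are attained, with $m=0$, by $\mathrm{DP}(1/\tau-1,\frac12(\delta_e+\delta_{-e}))$ for any unit vector $e$. Theorem 1 gives
$$d_\Gamma(Y^n)=\frac{\tau X^n}{1+(n-1)\tau},\qquad \rho_\Gamma=\frac{\tau(1-\tau)}{1+(n-1)\tau}.$$
The rule $X^n/(n+\sqrt n)$ from the symmetric example of Wilczyński (2003) has maximal Bayes risk $1/(\sqrt n+1)^2$ over this class. For each fixed $n$, the ratio of that risk to $\rho_\Gamma$ tends to infinity as $\tau\to0$.

**Example 2.** Let $\mathcal Y=\mathbb R$, let $\omega$ be a finite Borel measure, and take $H=L^2(\omega)$ and $z(y)=\mathbf 1_{[y,\infty)}$. Then $p$ is the distribution function $F$ of $P$, and $\bar Z$ is the empirical distribution function $\widehat F_n$. Given distribution functions $F_1\le F_2$, let
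$$\Gamma=\{\pi:F_1\le E_\pi F\le F_2\}.$$
A measure $Q$ with distribution function $G$ has $V(Q)=\int G(1-G)\,d\omega$. Within the band, the integrand is maximized at every point by the distribution function
$$F_0=\max\{F_1,\min\{1/2,F_2\}\}.$$
If $V^*=\int F_0(1-F_0)\,d\omega>0$, the Corollary shows that
$$d_\Gamma(Y^n)=\frac{\sqrt n\,\widehat F_n+F_0}{\sqrt n+1}$$
is $\Gamma$-minimax, with $\Gamma$-minimax risk $V^*/(\sqrt n+1)^2$. The unrestricted minimax estimator of Phadia (1973) has the same form, with $1/2$ in place of $F_0$.
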